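# Sharp Dimension Bounds for the Stability of Training of Piecewise Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berlyand, Jabin and Safsten showed that a doubling condition makes accuracy stable under loss-decreasing training. If there are no gross errors and a mass $\delta_0$ of the data has margin at most $\eta$, later errors are $O(e^{-\eta}+\delta_0\eta^{-\gamma})$, in a range of $\eta$ that depends on the network. We determine how large $\gamma$ can be if the estimate is to hold uniformly in the weights and labels. We consider two-class networks with $k$ absolute value or ReLU neurons and skip connections, started with large margins on most of each linear region. For data that span $\mathbb R^n$ and satisfy a mild regularity assumption, the estimate forces local dimension at least $\min(k,n)-1+\gamma$ at every point. The same bound holds for any atomless spanning distribution that satisfies the doubling condition with $k$ truncations locally uniformly. Both bounds are sharp for all $n$, $k$ and $0<\gamma<1$: we construct distributions, with unbounded support, that have both properties and any larger dimension up to $n$.

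## 1. Introduction

This article asks how much the geometry of a dataset can contribute to the stability of training. We first fix some notation.

Objects $x\in\mathbb R^n$ are distributed according to a probability measure $\nu$ and carry labels $y(x)=\pm1$. A classifier is a function $f$, the margin of $x$ is $y(x)f(x)$, and the accuracy is the mass of the objects with positive margin. Training lowers the cross-entropy loss, which does not prevent accuracy from falling.

Berlyand, Jabin and Safsten [1] bounded later errors in terms of the margins at an initial time $t_0$. Suppose that all these margins exceed $-1$, and that those not exceeding $\eta$ have mass $\delta_0$. In the limit of large training sets, Lemma 3.4 and Theorem 2.2 of [1] give

$$1-\operatorname{acc}(t)\le C\left(e^{-\eta}+\delta_0\,\eta^{-\gamma}\right),\qquad t\ge t_0. \tag{1.1}$$

Their hypothesis is a doubling condition on the margins: widening an interval by a factor $\kappa$ multiplies its mass by at least $\kappa^\gamma$. They derive it from a doubling condition on the data, imposed on slabs truncated by $k$ half-spaces. Each absolute value neuron consumes one truncation. According to [1, Theorem 3.5], suitably curved manifolds of any dimension satisfy this condition for every $k$.

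Our main question is *for which data (1.1) can hold with constants that do not depend on the weights*. Three observations shape the question.

- The contribution of the data is the factor $\eta^{-\gamma}$. With $\gamma=0$, the estimate follows from the formula for the loss.
- In [1], doubling is required only below a width that depends on the slab. As a result, (1.1) is obtained only for $\eta$ below a threshold that depends on the network.
- Some hypothesis on the initial network is unavoidable, because two neurons can make it nearly constant on part of any dataset (Example 2.1). We assume that most of the data in *each linear region* have margin above $\eta$.

We answer the question in two steps. Let $q=\min(k,n)$.

i. We prove a lower bound. If (1.1) holds uniformly for networks with $k$ neurons and all labelings, and the data are regular in the sense of Section 2.1, then their dimension is at least $q-1+\gamma$. The same holds for all atomless spanning data if the admissible width in the doubling condition of [1] is merely locally bounded below.

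ii. For $0<\gamma<1$, we construct data of every dimension in $(q-1+\gamma,n]$ for which both properties hold. Thus the best exponent available to regular data of dimension $d$ is
$$\min\{1,\ (d-\min(k,n)+1)_+\}.$$

The closest work on stability is by Shmalo [9]. He made the doubling condition independent of the slab for a prescribed family of truncations, and obtained stability for a corresponding family of networks. We do not know of earlier work relating the number of neurons and the exponent $\gamma$ to the dimension of the data. In analysis, Kovalev, Maldonado and Wu [6] studied measures that give comparable mass to intersecting congruent boxes. They showed that these vanish on sets of $(n-1)$-dimensional measure zero and can be singular. That setting is analogous to the extreme case of arbitrarily many truncations.

Several of our tools have known sources. Random constructions with controlled mass on all lines or planes appear in Kolountzakis [5] and Shmerkin and Suomala [10]. Iosevich and Kolountzakis [3] colored the infinite checkerboard with small discrepancy on every segment, and our randomization of nested blocks is a weighted version of that idea. Treating all boundary subcubes alike is a standard way to build doubling measures, see [4]. Lemma 3.4(b) adapts Kuiper's argument for tight immersions [7], and Lemma 3.5 is a bush argument of the kind used for Kakeya sets.

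The practical outcomes are as follows.

- Each neuron after the first costs one dimension of the data, until the ambient dimension is reached.
- Curvature does not give weight-independent stability. For regular data spanning $\mathbb R^n$ on a compact $d$-dimensional manifold, no $\gamma>0$ is possible if $d<\min(k,n)$. If $d(d+3)/2<n$, one neuron is enough to rule it out.
- Like those of [1], our results concern arbitrary loss-decreasing training. They leave room for better estimates that use bounds on the weights, specific labels, or a specific algorithm.

## 2. Main results

### 2.1 Mathematical formulation of networks and stability

**Data.** The data distribution is a Borel probability measure $\nu$ on $\mathbb R^n$. Finite training sets are discussed in Section 2.4. We call $\nu$ *spanning* if it is not carried by a hyperplane. We call it *regular* if:

- it is atomless and spanning;
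- its support is compact or is all of $\mathbb R^n$;
- for each bounded subset of the support there is $b$ such that $\nu(B(x,r))\ge r^b$ for all $x$ in that subset and all $r\le1/2$.

The lower local dimension is
$$\underline{\dim}(\nu,x)=\liminf_{r\to0}\frac{\log\nu(B(x,r))}{\log r}.$$
We say that $\nu$ *has dimension $d$* if this quotient converges to $d$ for $\nu$-almost every $x$.

**Networks.** A *network with $k$ neurons* is a function
$$f(x)=A(x,z_1,\dots,z_k),\qquad z_j=|A_j(x,z_1,\dots,z_{j-1})|,$$
where $A$ and the $A_j$ are affine. Any depth is allowed. Since $\max(z,0)=(z+|z|)/2$, ReLU neurons give the same class.

For each choice of signs, the set where $\pm A_j\ge0$ for all $j$ is a *region* of the network. Let $\mathcal P_k$ be the family of intersections of at most $k$ closed half-spaces. By induction on $j$, each nonempty region belongs to $\mathcal P_k$, and $f$ is affine on it. For a set $P$ and an affine function $u$, we write
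$$S(P,u,\varepsilon)=\{x\in P:\ |u(x)|\le\varepsilon\}.$$
For $P\in\mathcal P_k$, these are the truncated slabs of [1].

**Training.** We work with two classes, so $f$ is the difference of the two inputs to the softmax. Given Borel labels $y$, put
$$\varphi(z)=\log(1+e^{-z}),\qquad \bar L(f)=\int\varphi(yf)\,d\nu,\qquad \operatorname{acc}(f)=\nu(yf>0).$$
We write $f_0$ for the network at time $t_0$ and $f_1$ for a later one. The good set of margin $\eta$ is $G_\eta=\{yf_0>\eta\}$.

**Definition 2.1.** The distribution $\nu$ is *$(k,\gamma)$-stable* if there are $C,\delta>0$ with the following property. Let $y$ be any labeling, let $\eta\ge1$, and let $f_0,f_1$ be networks with at most $k$ neurons such that $\bar L(f_1)\le\bar L(f_0)$. Suppose that $yf_0>-1$ almost everywhere and
$$\nu(P\setminus G_\eta)\le\delta\,\nu(P)\quad\text{for every region $P$ of $f_0$}. \tag{2.1}$$
Then
$$1-\operatorname{acc}(f_1)\le C\left(e^{-\eta}+\eta^{-\gamma}\,\nu(G_\eta^C)\right). \tag{2.2}$$

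### 2.2 Preliminary remarks and examples

A misclassified object has loss at least $\log2$, so
$$1-\operatorname{acc}(f_1)\le\bar L(f_0)/\log2. \tag{2.3}$$
Also $\bar L(f_0)\le e^{-\eta}+\varphi(-1)\nu(G_\eta^C)$. Hence every distribution is $(k,0)$-stable.

**Example 2.1.** Without (2.1), no atomless distribution would admit any $\gamma>0$ for $k\ge2$. Choose an affine function $z(x)$ whose law has no atoms and such that $p=\nu(|z|\le1)>0$. Consider
$$f=z+R\left(z+\tfrac12|z-1|-\tfrac12|z+1|\right).$$
This equals $z$ where $|z|\le1$ and has slope $1+R$ in $z$ elsewhere. Lemma 3.2 below gives a loss-decreasing step that starts from $f_0=f-\tau$, with $|\tau|\le1$, and loses accuracy $p/200$. For any $\eta$, a large $R$ makes $\nu(G_\eta^C)\le2p$. This contradicts (2.2) as $\eta\to\infty$.

**Example 2.2.** The following picture lies behind the lower bound. Let $\nu$ be uniform on a circle. Take a wedge whose apex is outside the circle at a small distance $r$, and which opens across the disc. It cuts out a long arc and a short arc of length about $r$. Two neurons can make this wedge a region, with small margins essentially confined to the short arc. The long arc ensures (2.1), and the short arc is an isolated cluster on which accuracy can be lost. Thus truncations create clusters in data that have none.

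### 2.3 Statements

Throughout, $k,n\ge1$ and $q=\min(k,n)$.

#### 2.3.1 Lower bounds on the dimension

**Theorem 2.1.** *Let $\nu$ be regular and $(k,\gamma)$-stable, with $\gamma>0$. Then $\gamma\le1$ and*
$$\underline{\dim}(\nu,x)\ge q-1+\gamma\qquad\text{for every }x\in\operatorname{supp}\nu. \tag{2.4}$$
*If $k\ge n$, the support of $\nu$ is convex.*

*Remark 2.1.* The proof uses (2.2) only in a special situation. The network $f_0$ has one hidden layer and a linear term, and its accuracy is $1$. The step to $f_1$ changes only the scale and bias of the output, and it strictly lowers the loss. On bounded data the linear term can be replaced by one more neuron, so that no skip connection is needed.

The second result concerns the doubling condition itself and needs no lower bound on masses. We take the condition of [1, Definition 2.3] with additive slack $m_0=0$, as in [1, Theorem 3.5].

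**Definition 2.2.** The distribution $\nu$ is *locally uniformly doubling with $k$ truncations and exponent $\gamma>0$* if there are $\kappa>1$ and $\delta>0$ with the following property. Every tuple $(u,\ell_1,\dots,\ell_k)$ of nonconstant affine functions with $\nu(\ell_1>0,\dots,\ell_k>0)>0$ has a neighborhood and a number $\varepsilon_0>0$ such that, throughout that neighborhood,
$$\nu(S(P,u,\kappa\varepsilon))\ge\min\{\delta,\ \kappa^\gamma\nu(S(P,u,\varepsilon))\}\qquad(0<\varepsilon<\varepsilon_0), \tag{2.5}$$
where $P=\{\ell_1\ge0,\dots,\ell_k\ge0\}$.

In the notation of [1], $\kappa^\gamma=1+\sigma$. The only added requirement is that $\varepsilon_0$ survive small perturbations of the slab. Repeating constraints shows that the condition with $k$ truncations implies the condition with fewer.

**Theorem 2.2.** *Let $\nu$ be atomless, spanning, and locally uniformly doubling with $k$ truncations and exponent $\gamma$. Then all the conclusions of Theorem 2.1 hold.*

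#### 2.3.2 Sharpness

Our examples satisfy doubling at all scales. That is, there are $C,\delta>0$ such that, for all $P\in\mathcal P_k$, all affine $u$ and all $0<\varepsilon\le1$,
$$\nu(S(P,u,1))<\delta\,\nu(P)\quad\Longrightarrow\quad \nu(S(P,u,\varepsilon))\le C\varepsilon^\gamma\,\nu(S(P,u,1)). \tag{2.6}$$

**Theorem 2.3.** *Let $0<\gamma<1$ and $q-1+\gamma<d\le n$. There is a regular distribution of dimension $d$, with support $\mathbb R^n$, that satisfies (2.6). It is $(k,\gamma)$-stable, and it is locally uniformly doubling with $k$ truncations and exponent $\gamma$. It can be chosen with finite moments up to any prescribed order.*

Theorems 2.1 and 2.3 immediately give the optimal exponent.

**Corollary 2.4.** *For $0<d\le n$, the supremum of the $\gamma$ for which some regular distribution of dimension $d$ on $\mathbb R^n$ is $(k,\gamma)$-stable equals $\min\{1,(d-q+1)_+\}$.*

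We make no claim about whether the supremum is attained.

### 2.4 Consequences for a given dataset

For data on a smooth manifold there is a further obstruction, which is present already for $k=1$.

**Theorem 2.5.** *Let $\nu$ be atomless and spanning, and let its support be a compact subset of a $d$-dimensional $C^2$ submanifold of $\mathbb R^n$. Suppose that $d<q$ or $d(d+3)/2<n$. Then $\nu$ is not locally uniformly doubling with $k$ truncations for any exponent. If $\nu$ is regular, it is not $(k,\gamma)$-stable for any $\gamma>0$.*

Failures of stability also appear on finite training sets. Let $\nu$ be regular and violate (2.4), and fix $C$ and $\delta$. By Remark 2.1, there is a counterexample to Definition 2.1 with constants $2C$ and $\delta/2$ in which the loss strictly decreases. Now draw independent samples from $\nu$. By the law of large numbers, almost surely the same networks and labels violate (2.2), with constants $C$ and $\delta$, on all sufficiently large samples. The excess error stays bounded away from zero, so an additive slack $m_0$ that vanishes with the sample size does not help.

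## 3. Proof of Theorems 2.1, 2.2, 2.3 and 2.5

The letters $C,c$ denote positive constants that may change from line to line.

### 3.1 Elementary estimates

The first lemma is the argument of [1, Lemma 3.4], applied in each region.

**Lemma 3.1.** *Condition (2.6) implies $(k,\gamma)$-stability.*

*Proof.* Assume (2.1) with $\delta/2$ in place of $\delta$. Since $\{|f_0|\le\eta\}\subset G_\eta^C$, we can apply (2.6) with $u=f_0/\eta$ on each region of positive mass. Summing over at most $2^k$ regions gives
$$\nu(|f_0|\le z)\le C(z/\eta)^\gamma\nu(G_\eta^C),\qquad 0<z\le\eta.$$
Since $yf_0>-1$, we have $\varphi(yf_0)\le e^{2-|f_0|}$. Therefore
$$\bar L(f_0)\le e^2\int_0^\infty e^{-z}\,\nu(|f_0|\le z)\,dz\le C\left(e^{-\eta}+\eta^{-\gamma}\nu(G_\eta^C)\right),$$
and (2.3) finishes the proof. ∎

Conversely, mass near the decision boundary can be turned into a loss of accuracy.

**Lemma 3.2.** *Suppose that the law of $f$ has no atoms and that $p=\nu(|f|\le1)>0$. There are $\tau,\tau'\in[-1,1]$ and $R>0$ such that, for the labels $y=\operatorname{sign}(f-\tau)$, the classifiers $f_0=f-\tau$ and $f_1=R(f-\tau')$ satisfy*
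$$\operatorname{acc}(f_0)=1,\qquad \bar L(f_1)<\bar L(f_0),\qquad 1-\operatorname{acc}(f_1)\ge p/200.$$

*Proof.* Choose an interval $J\subset[-1,1]$ with $\nu(f\in J)=p/100$, and let $\tau'$ be its midpoint. One half of $J$ has mass at least $p/200$. Let $\tau$ be the other endpoint of that half, and put $R=8/|J|\ge4$. Then $f_1$ misclassifies that half.

Where $f\in J$, we have $|f_1|\le4$. This set contributes at most $\varphi(-4)p/100<p/20$ to $\bar L(f_1)$.

Elsewhere both classifiers are correct, $|f_1|\ge4$, and $|f_0|\le2|f-\tau'|\le|f_1|/2$. Hence $|f_1|\ge2+|f_0|$. Since $e^{-z}/2\le\varphi(z)\le e^{-z}$ for $z\ge0$, it follows that $\varphi(|f_1|)\le\varphi(|f_0|)/2$.

Finally, $\bar L(f_0)\ge\varphi(2)p>p/10$. Thus $\bar L(f_1)\le\bar L(f_0)/2+p/20<\bar L(f_0)$. ∎

If $\nu$ is atomless and $g$ is Borel, then the law of $g(x)+v\cdot x$ has no atoms for almost every $v\in\mathbb R^n$. Indeed, for $x\ne x'$ the values at $x$ and $x'$ agree only for $v$ in a hyperplane, and Fubini's theorem applies to $\nu\otimes\nu$.

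**Lemma 3.3.** *Let $\nu$ be atomless and $(k,\gamma)$-stable. There are $C,\delta>0$ such that, for all $P\in\mathcal P_k$, all affine $u$ and all $0<\varepsilon\le1$,*
$$\nu(S(P,u,1))<\delta\nu(P)\ \Longrightarrow\ \nu(S(P,u,\varepsilon))\le C\varepsilon^\gamma\nu(S(P,u,1))+Ce^{-1/(4\varepsilon)}. \tag{3.1}$$

*Proof.* Take $\delta$ from Definition 2.1. We may assume $\varepsilon\le1/4$, so that $\eta=1/(4\varepsilon)\ge1$. Write $P=\bigcap_i\{\ell_i\ge0\}$. We may also assume that the hyperplanes $\{\ell_i=0\}$ are $\nu$-null. The general case follows by replacing $\ell_i$ with $\ell_i+r$ and letting $r\downarrow0$ outside a countable set.

Consider the networks
$$f^N=\frac{u}{2\varepsilon}+N\sum_i(|\ell_i|-\ell_i)+v_N\cdot x,$$
where $v_N\to0$ is chosen so that their laws have no atoms. Their regions do not depend on $N$. As $N\to\infty$, $f^N$ tends to $u/(2\varepsilon)$ on $P$ and to $+\infty$ off $P$. Fatou's lemma gives, for every Borel set $P'$,
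$$\liminf_N\nu(|f^N|\le1)\ge\nu(S(P,u,\varepsilon)),\qquad \limsup_N\nu(P'\cap\{|f^N|\le2\eta\})\le\nu(P'\cap S(P,u,1)).$$

If $\nu(S(P,u,\varepsilon))=0$, there is nothing to prove. Otherwise apply Lemma 3.2 to $f^N$. The resulting good set satisfies $G_\eta^C\subset\{|f^N|\le2\eta\}$. The last bound in the display is less than $\delta\nu(P)$ for $P'=P$, and it is zero for the other regions. So (2.1) holds for large $N$, and (2.2) gives
$$\nu(|f^N|\le1)/200\le C\left(e^{-\eta}+\eta^{-\gamma}\nu(|f^N|\le2\eta)\right).$$
Let $N\to\infty$. ∎

### 3.2 Isolated clusters and thin cones

We say that a measure $\mu$ has a *$k$-cluster* at $z\in\operatorname{supp}\mu$ if there are nonconstant affine functions $u,\ell_1,\dots,\ell_k$, all vanishing at $z$, with two properties:

- $\mu(\ell_1>0,\dots,\ell_k>0)>0$;
- with $P_r=\bigcap_i\{\ell_i\ge-r\}$, the sets $Z_r=\operatorname{supp}\mu\cap S(P_r,u,1)$ satisfy $\operatorname{diam}Z_r\to0$ and $\sup_{Z_r}|u|=O(r)$ as $r\downarrow0$.

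**Lemma 3.4.**

*(a) A probability measure on $\mathbb R^q$ whose support is not convex has a $q$-cluster.*

*(b) A spanning probability measure on $\mathbb R^n$ has a $1$-cluster if its support is a compact subset of a $d$-dimensional $C^2$ submanifold and $d(d+3)/2<n$.*

*(c) An atomless measure with a $k$-cluster fails Definition 2.2 for every $\gamma>0$. If it is regular, it also fails (3.1) for every $\gamma>0$.*

*Proof.* Let $\Sigma$ be the support.

(a) Take $x,x'\in\Sigma$ and a closed ball of radius $\rho$, disjoint from $\Sigma$, whose center lies on the segment between them. Slide the center toward $x$ until the ball first touches $\Sigma$. Call the center $w$ and a point of contact $z$. Moving the center back toward $x'$ increases its distance from $z$, so $(w-z)\cdot(x'-w)\ge0$. Put $h(\xi)=(w-z)\cdot\xi$ and $e=x'-z$. Then $h(e)\ge\rho^2>0$. Since the open ball misses $\Sigma$,
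$$h(\xi)\le|\xi|^2/2\qquad\text{whenever }z+\xi\in\Sigma.$$

Translate so that $z=0$. Choose linear forms $\ell_1,\dots,\ell_q$ with $\ell_i(e)=1$ whose cone $P_0$ is so narrow that $h(\xi)\ge c|\xi|$ on it. Its interior contains $x'$, and so has positive mass. If $\xi\in P_r$, then $\xi+re\in P_0$, and therefore $h(\xi)\ge c|\xi|-Cr$.

Let $u=2h/c^2$. For small $r$, every $\xi\in Z_r$ has $|\xi|\le c$. Hence $c|\xi|-Cr\le|\xi|^2/2\le c|\xi|/2$, which gives $|\xi|=O(r)$.

(b) Let $z\in\Sigma$ be a farthest point from the origin, and put $h(x)=z\cdot(x-z)$. On $\Sigma$ we have $h(x)\le-|x-z|^2/2$. A local parametrization of the manifold has $d(d+3)/2<n$ first and second partial derivatives at $z$. So there is a nonconstant affine function $\ell$ with $\ell(z)=0$ and $\ell(x)=o(|x-z|^2)$ on $\Sigma$.

Since $\Sigma$ is spanning, we can choose $\tau$ such that $\ell_1=h+\tau\ell$ is positive somewhere on $\Sigma$. For small $a>0$, we have $\ell_1\le h/2$ on $\Sigma\cap\{|h|\le a\}$. With $u=h/a$, points of $Z_r$ therefore satisfy $|h(x)|\le2r$ and $|x-z|^2\le4r$.

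(c) Let $p_r=\mu(Z_r)$. Then $p_r\to0$, while $p_r\ge\mu(B(z,cr))>0$ and $\mu(P_r)\ge c$. Every slab $S(P_r,u,\varepsilon)$ with $Cr\le\varepsilon\le1$ has mass $p_r$. For small $r$, this contradicts (2.5) at $\varepsilon=Cr$. Likewise, (3.1) would give $p_r\le Cr^\gamma p_r+Ce^{-c/r}$, which is impossible when $p_r\ge(cr)^b$. ∎

We next describe the cones that detect dimension. Fix $x\in\mathbb R^q$. For a unit vector $\theta$, let $e_1,\dots,e_q$ be the vertices of a regular simplex inscribed in the unit sphere of $\theta^\perp$, with $e_1=0$ if $q=1$. For $L\ge3q$ and $r\ge0$, put
$$P_{\theta,L,r}=\{x+\xi:\ e_i\cdot\xi\le2r+\theta\cdot\xi/L,\ \ i=1,\dots,q\}\in\mathcal P_q.$$
Put also $u_\theta(x+\xi)=\theta\cdot\xi$ and $T_{\theta,L,r}=S(P_{\theta,L,r},u_\theta,Lr)$.

The section of the cone at height $a$ is a simplex with inradius $2r+a/L$ and circumradius $q-1$ times that. Consequently:

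- **(C1)** $B(x,r)\subset S(P_{\theta,L,r},u_\theta,r)$.
- **(C2)** $T_{\theta,L,r}$ lies in $B(x,2Lr)$ and within distance $3qr$ of the line $x+\mathbb R\theta$.
- **(C3)** $B(x+a\theta,a/(2L))\subset P_{\theta,L,r}$ for every $a>0$.

**Lemma 3.5.** *Let $\mu$ be a probability measure on $\mathbb R^q$, let $\gamma>0$, and let $\Omega$ be a set of directions of positive spherical measure. Suppose that $L=L(r)\to\infty$ as $r\to0$, and that for all small $r$ and all $\theta\in\Omega$,*
$$\mu(B(x,r))\le C_0L^{-\gamma}\mu(T_{\theta,L,r})+r^{q+\gamma}. \tag{3.2}$$
*Then $\underline{\dim}(\mu,x)\ge q-1+\gamma$.*

*Proof.* Fix $0<\beta<\gamma$. Put $g(r)=r^{-(q-1+\beta)}\mu(B(x,r))$ and $g^*(r)=\sup_{\rho\ge r}g(\rho)<\infty$.

A point at distance $\rho\ge r$ from $x$ is within $3qr$ of $x+\mathbb R\theta$ only for a set of directions of measure at most $C(r/\rho)^{q-1}$. Using (C2) and averaging (3.2) over $\Omega$, we get
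$$\mu(B(x,r))\le CL^{-\gamma}\sum_{1\le2^j\le4L}2^{-j(q-1)}\mu(B(x,2^jr))+r^{q+\gamma}.$$
Hence $g(r)\le CL^{\beta-\gamma}g^*(r)+1\le g^*(r)/2+1$ for all $r$ below some $r_0$. Since $g^*$ is nonincreasing, it follows that $g^*(r)\le\max\{g^*(r_0),2\}$. So $g$ is bounded. Let $\beta\uparrow\gamma$. ∎

### 3.3 Proof of the lower bounds

**Common reduction.** Choose a direction along which $\nu$ has an atomless marginal, and a $q$-dimensional subspace containing it. Identify this subspace with $\mathbb R^q$. Let $\pi$ be the orthogonal projection onto it, and let $\mu=\pi_\#\nu$.

Then $\mu$ is atomless and spanning, and it is regular if $\nu$ is. Preimages of truncated slabs are truncated slabs. So $\mu$ satisfies (3.1) in the setting of Theorem 2.1, and Definition 2.2 in the setting of Theorem 2.2, in each case with $q$ truncations. By Lemma 3.4(a) and (c), its support is convex. This proves the assertion on convexity for $k\ge n$.

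We will show that $\underline{\dim}(\mu,x)\ge q-1+\gamma$ for every $x\in\operatorname{supp}\mu$. This gives (2.4), since $\nu(B(x',r))\le\mu(B(\pi x',r))$. It also gives $\gamma\le1$, since a measure on $\mathbb R^q$ has lower local dimension at most $q$ almost everywhere.

Fix $x$. The support of $\mu$ is convex and spanning, so it contains a closed ball $B_0$ that does not contain $x$. Let $\Omega$ be the compact set of directions from $x$ to $B_0$. By (C3), each cone with $\theta\in\Omega$ contains a ball of radius $c/L$ centered in $B_0$. It remains to verify (3.2).

**Proof of Theorem 2.1.** First fix $\theta\in\Omega$ and $L_0=3q$. For a small enough $r_0$, we have $\mu(T_{\theta,L_0,r_0})<\delta\mu(P_{\theta,L_0,r_0})$. Applying (3.1) to this single cone, with $u=u_\theta/(L_0r_0)$ and $\varepsilon=\rho/(L_0r_0)$, gives
$$\mu(B(x,\rho))\le C\rho^\gamma\qquad(\rho\le r_0).$$

Now take $L=\log^2(1/r)$. For small $r$ and all $\theta\in\Omega$, property (C2) and regularity give
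$$\mu(T_{\theta,L,r})\le C(Lr)^\gamma<\delta\,(c/L)^b\le\delta\,\mu(P_{\theta,L,r}).$$
Apply (3.1) with $u=u_\theta/(Lr)$ and $\varepsilon=1/L$. Since $Ce^{-L/4}\le r^{q+\gamma}$ for small $r$, property (C1) yields (3.2). ∎

**Proof of Theorem 2.2.** Fix $L$. Let $\theta$ range over $\Omega$, let $r$ range over $[0,1]$, and allow all orientations of the simplex. The tuples defining $u_\theta$ and $P_{\theta,L,r}$ then form a compact set, and the interior of each cone has positive mass. So one $\varepsilon_0$ serves for all of them.

For small $r$, we have $Lr<\varepsilon_0$ and $\mu(B(x,2Lr))<\delta$. Apply (2.5) $\lfloor\log_\kappa L\rfloor$ times, starting from $\varepsilon=r$. All the masses involved are below $\delta$, so
$$\mu(B(x,r))\le\kappa^\gamma L^{-\gamma}\mu(T_{\theta,L,r}).$$
This holds for each fixed $L$ and all small $r$. It therefore holds along a function $L(r)$ that tends to infinity slowly enough, which is (3.2). ∎

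**Proof of Theorem 2.5.** The lower local dimension of $\nu$ is at most $d$ almost everywhere. If $d\le q-1$, Theorems 2.1 and 2.2 apply. If $d(d+3)/2<n$, use Lemma 3.3 and Lemma 3.4(b) and (c). ∎

### 3.4 A cascade with uniform averages on planes

We turn to Theorem 2.3. Put
$$m=n-q+1,$$
so that the hypothesis on $d$ reads $n-d<m-\gamma$. When $k\le n$, a polyhedron in $\mathcal P_k$ can be thin in at most $k-1$ directions, and it remains wide in the other $m$. We therefore construct a measure whose averages on $m$-dimensional planes are controlled at every location and scale.

An *$m$-disc* is a closed ball in an affine $m$-plane, and integrals over it are taken with respect to $\mathcal H^m$. We write $\asymp$ for equality up to constants that depend only on the fixed parameters of the construction.

Let $M$ be a large integer, and let $\mathcal Q_j$, $j\ge0$, be the grid of half-open cubes of side $M^{-j}$. Each cube has $M^n$ children. Those that do not touch its boundary are indexed by the group $\Gamma=(\mathbb Z/(M-2)\mathbb Z)^n$. Given $g:\Gamma\to(0,\infty)$ and a *shift* $\xi\in\Gamma$, give the inner child $a$ the weight $g(a+\xi)$, and give each boundary child the weight $1$.

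The next two lemmas are proved in the Appendix.

**Lemma 3.6.** *For large $M$, there is $g:\Gamma\to(0,\infty)$ with mean $1$ such that:*

*(a) $\Lambda:=\max g/\min g<M^m$;*

*(b) for every shift and every affine $(m-1)$-plane $H$, the children of the unit cube that meet the $1/M$-neighborhood of $H$ have total weight at most $M^{m-\gamma}$;*

*(c) $M^{-n}\sum_\Gamma g\log g=(n-d)\log M$.*

**Lemma 3.7.** *Divide the unit cube into $J^n$ equal half-open cubes $Q$, and let $0<\varepsilon<1$. There is a family of at most $(CJ/\varepsilon)^C$ $m$-discs such that every $m$-disc $D$ has a representative $D'$ in the family with*
$$\sum_Q|\mathcal H^m(D\cap Q)-\mathcal H^m(D'\cap Q)|\le\varepsilon.$$

Fix $M$ and $g$ from Lemma 3.6, and suppose that a shift has been chosen for every cube. Put $w_0=1$. On each child of a cube of $\mathcal Q_j$, let $w_{j+1}$ be $w_j$ times the weight of that child.

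The mass of a cube of $\mathcal Q_j$ does not change after step $j$, so the measures $w_j\,dx$ converge weakly to a measure $\lambda$. Since boundary children have weight $1$, thin neighborhoods of the boundary of a cube have uniformly small mass. Hence $\lambda(Q)=w_j(Q)|Q|$ for $Q\in\mathcal Q_j$.

If $Q,Q'\in\mathcal Q_j$ touch, then
$$w_j(Q)\le\Lambda\,w_j(Q'). \tag{3.3}$$
Indeed, the ratio is at most $\Lambda$ in the first generation in which their ancestors differ. In all later generations both are boundary children.

Let $i(r)$ be the least integer $i\ge0$ with $M^{-i}\le r$, and put $W(x,r)=w_{i(r)}(x)$. By (3.3), $W(x',r')\asymp W(x,r)$ whenever $r'\asymp r$ and $|x-x'|\le Cr$. Also $\lambda(B(x,r))\asymp r^nW(x,r)$.

On each unit cube, the ratios $w_{j+1}/w_j$ are independent and identically distributed under $\lambda$. By Lemma 3.6(c), their logarithms have mean $(n-d)\log M$. The law of large numbers shows that $\lambda$ has dimension $d$. Since $w_j\ge(\min g)^j$, the mass of every small ball is at least a fixed power of its radius.

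All of this holds for any shifts. We now choose them.

**Proposition 3.8.** *The shifts can be chosen so that every $m$-disc $D$, with center $x$ and radius $r$, satisfies*
$$\int_Dw_j\asymp r^mW(x,r)\qquad\text{for all }j\ge i(r).$$

*Proof.* By Lemma 3.6(a), there is an integer $N\ge2$ with $\vartheta:=\Lambda M^{-m(1-1/N)}<1$. Suppose that $w_j$ has been constructed. We choose the shifts of the cubes of $\mathcal Q_j$.

*Step 1: an estimate on blocks.* For $h\le j$ a power of $N$, call a cube $F\in\mathcal Q_{j-h}$ an *$h$-block*, and put
$$\omega_F=(\min g)^h\,w_{j-h}(F)\,M^{-m(j-h)}.$$
For $\zeta\in\Gamma$, let $w_{j+1}^\zeta$ be the density obtained by adding $\zeta$ to the shifts of all cubes of $\mathcal Q_j$ in $F$. Call $F$ *balanced* if, for every $m$-disc $D$ and every $\zeta$,
$$\Big|\int_{D\cap F}(w_{j+1}^\zeta-w_j)\Big|\le h^{-2}\Big(\int_{D\cap F}w_j+\omega_F\Big). \tag{3.4}$$
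Adding a constant to all these shifts does not affect this property. We claim that all $h$-blocks with $h_0\le h\le j$ can be balanced simultaneously, where $h_0\ge N$ is a power of $N$ independent of $j$.

Start from arbitrary shifts and treat the values of $h$ in increasing order. Given an $h$-block $F$, choose an independent uniform element of $\Gamma$ for each $(h/N)$-block $F'\subset F$, and add it to all the shifts in $F'$. Smaller blocks that were balanced remain so.

Fix $D$ and $\zeta$. The variables $\int_{D\cap F'}(w_{j+1}^\zeta-w_j)$ are independent. They have mean zero because $g$ has mean $1$. They are bounded in absolute value by $\Lambda c_{F'}$, where
$$c_{F'}=\int_{D\cap F'}w_j\le C(\max g)^h\,w_{j-h}(F)\,M^{-m(j-h/N)}=C\vartheta^h\omega_F.$$
In particular,
$$\sum_{F'}c_{F'}^2\le C\vartheta^h\Big(\sum_{F'}c_{F'}+\omega_F\Big)^2.$$
Hoeffding's inequality [2] states that independent centered variables with $|X_a|\le b_a$ satisfy $\mathbb P(|\sum X_a|>z)\le2\exp(-z^2/(2\sum b_a^2))$. So (3.4) holds with half its right-hand side, except with probability at most $2\exp(-ch^{-4}\vartheta^{-h})$.

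Apply Lemma 3.7 to $F$, rescaled, with $J=M^{h+1}$ and $\varepsilon=h^{-2}\Lambda^{-h-1}/10$. This gives at most $e^{Ch}$ representative discs. On $F$, both $w_j$ and $w_{j+1}^\zeta$ are constant on the small cubes and are at most $(\max g)^{h+1}w_{j-h}(F)$. So passing to a representative changes each of their integrals by at most $h^{-2}\omega_F/10$. The halved estimate for the representatives therefore implies (3.4) for all discs.

The probability that $F$ is not balanced is thus at most $2|\Gamma|\exp(Ch-ch^{-4}\vartheta^{-h})$. This is less than $1$ for all $h\ge h_0$ if $h_0$ is large. Different $h$-blocks are treated separately, and the claim follows.

*Step 2: summation.* Let $D$ have radius $r$, and put $i=i(r)$ and $I_j=\int_Dw_j$. Suppose that $j-i\ge h_0$. Let $h$ be the largest power of $N$ not exceeding $j-i$, so that $h$-blocks have side at most $r$.

If an $h$-block $F$ meets $D$, then $\mathcal H^m(D\cap3F)\ge cM^{-m(j-h)}$. By (3.3), we have $w_j\ge\Lambda^{-1}(\min g)^hw_{j-h}(F)$ on $3F$. Hence $\omega_F\le C\int_{D\cap3F}w_j$. Summing (3.4), with $\zeta=0$, over these blocks gives
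$$|I_{j+1}-I_j|\le C(j-i)^{-2}I_j.$$
For all $j$, we also have $\Lambda^{-1}\le I_{j+1}/I_j\le\Lambda$. So the products of these ratios are bounded above and below, and $I_j\asymp I_i\asymp r^mW(x,r)$. ∎

**Lemma 3.9.** *Let $D$ be an $m$-disc with center $x$ and radius $r$. Let $H$ be an $(m-1)$-plane in the plane of $D$, and let $\varepsilon>0$. For $j\ge\max\{i(r),i(\varepsilon r)\}$,*
$$\int_{D\cap\{\operatorname{dist}(\cdot,H)\le\varepsilon r\}}w_j\le C\varepsilon^\gamma r^mW(x,r).$$

*Proof.* By Proposition 3.8, we may assume $\varepsilon<1$. Put $i=i(r)$ and $i'=i(\varepsilon r)$. Cover the strip by at most $2\varepsilon rM^{i'}$ strips of half-width $M^{-i'}$, and let $H'$ be the central plane of one of them.

Let $\Sigma_l$ be the sum of $w_l(Q)$ over the cubes $Q\in\mathcal Q_l$ that meet both $B(x,r)$ and the $M^{-l}$-neighborhood of $H'$. Then $\Sigma_i\le C(rM^i)^{m-1}W(x,r)$, and Lemma 3.6(b) gives $\Sigma_{l+1}\le M^{m-\gamma}\Sigma_l$.

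For $Q\in\mathcal Q_{i'}$, Proposition 3.8 gives $\int_{D\cap Q}w_j\le CM^{-mi'}w_{i'}(Q)$. So each narrow strip contributes at most $CM^{-mi'}\Sigma_{i'}$, and the whole integral is at most
$$C\,\varepsilon\,M^{(1-\gamma)(i'-i)}\,r^mW(x,r).$$
Finally, $M^{i'-i}\le M/\varepsilon$. ∎

### 3.5 Proof of Theorem 2.3

Call a compact convex set *wide at scale $r$* if it contains an $m$-disc of radius $r$ and has diameter at most $4r$.

**Lemma 3.10.** *Let $K$ be wide at scale $r$.*

*(a) For $x\in K$, we have $\lambda(K)\asymp W(x,r)|K|$.*

*(b) If $u$ is affine and $\max_K|u|\ge1$, then $\lambda(S(K,u,\varepsilon))\le C\varepsilon^\gamma\lambda(S(K,u,1))$ for $0<\varepsilon\le1$.*

*Proof.* Closed neighborhoods of wide sets are wide. By taking decreasing limits, we may assume that $K$ has nonempty interior.

(a) Let $D\subset K$ be the disc and $V$ its direction space. Let $\Pi$ be the orthogonal projection onto $V^\perp$, with $|\Pi K|=1$ if $m=n$. Each section of $K$ parallel to $V$ lies in a disc of radius $4r$. Since $K\supset(K+D)/2$, the sections over a translate of $\Pi K/2$ contain discs of radius $r/2$. Fubini's theorem and Proposition 3.8 give, for large $j$,
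$$|K|\asymp r^m|\Pi K|,\qquad\int_Kw_j\,dx\asymp W(x,r)\,r^m|\Pi K|.$$
The lower bound passes to the weak limit because $K$ is compact. For the upper bound, use the interior of the dilate of $K$ by a factor $2$ about an interior point.

(b) We may assume that $\varepsilon\le1/2$ and that $S(K,u,\varepsilon)$ is nonempty. Then the oscillation $U$ of $u$ on $K$ is at least $1/2$. Put $\rho=r/(2U)$ and $E=(K-K)/(2U)$. For $x\in S(K,u,\varepsilon)$, the set
$$K_x=x+(K-x)/(2U)$$
lies in $S(K,u,1)$ and is wide at scale $\rho$.

Choose a maximal disjoint family of these sets. The corresponding sets $x+2E$ cover $S(K,u,\varepsilon)$. By (a), it suffices to prove that the open set $O=\operatorname{int}(x+3E)\cap\{|u|<2\varepsilon\}$ satisfies
$$\lambda(O)\le C\varepsilon^\gamma W(x,\rho)|K_x|. \tag{3.5}$$

We tilt $V$ so that $u$ varies along it. The symmetric body $E$ lies in $B(0,4\rho)$ and contains $V\cap B(0,2\rho)$. It also contains a vector $e$ with $\nabla u\cdot e=1/2$. Fix a unit vector $v_1\in V$, and define
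$$T_\pm v=\frac v2\pm\frac{v\cdot v_1}{16\rho}\,e,\qquad v\in V.$$
Then $|v|/4\le|T_\pm v|\le|v|$, and $T_\pm v\in E$ when $|v|\le2\rho$. For one of the two signs, $|\nabla u\cdot T_\pm v_1|\ge1/(32\rho)$. Let $V'=T_\pm V$ for that sign. Then $E$ contains $V'\cap B(0,\rho/2)$, and the gradient of $u$ along $V'$ has length at least $1/(32\rho)$.

Each section of $O$ parallel to $V'$ therefore lies in a disc of radius $12\rho$, within distance $64\varepsilon\rho$ of an $(m-1)$-plane. Let $\Pi'$ be the orthogonal projection onto $V'^\perp$. Lemma 3.9, Fubini's theorem and weak convergence give
$$\lambda(O)\le C\varepsilon^\gamma W(x,\rho)\,\rho^m|\Pi'E|.$$
As in (a), $\rho^m|\Pi'E|\le C|E|$. The Rogers–Shephard inequality [8], $|K-K|\le\binom{2n}{n}|K|$, gives $|E|\le C|K_x|$. This proves (3.5). ∎

Applying (b) to balls and letting $\varepsilon\to0$ shows that hyperplanes are $\lambda$-null. Fix $p>n$, and define the probability measure
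$$d\nu=c\,(1+|x|)^{-p}\,d\lambda.$$
It is regular and has dimension $d$. Each cube of $\mathcal Q_0$ has $\lambda$-mass $1$, so the moments of $\nu$ of order less than $p-n$ are finite.

**Verification of (2.6).** Let $P\in\mathcal P_k$ have positive mass. Let $x_0$ be its nearest point to the origin, and put
$$R=1+|x_0|,\qquad K_l=P\cap\overline B(x_0,2^lR),\qquad l\ge0.$$

Each $K_l$ is wide. If $k\ge n$, then $m=1$, and every compact convex set other than a point is wide. If $k<n$, write $P$ with $k$ constraints $v_i\cdot x\le t_i$. The set of $\xi$ with
$$v_1\cdot\xi=\dots=v_{k-1}\cdot\xi=0,\qquad v_k\cdot\xi\le0$$
contains half of an $m$-dimensional subspace, and $x_0+\xi\in P$ for all such $\xi$. So $K_l$ contains an $m$-disc of radius $2^{l-1}R$.

For $x\in P$, we have $|x|\ge|x_0|$, and hence $1+|x|\asymp R+|x-x_0|$. Consequently, for every Borel set $Z\subset P$,
$$\nu(Z)\asymp\sum_{l\ge0}(2^lR)^{-p}\,\lambda(Z\cap K_l). \tag{3.6}$$

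We claim that $\lambda(K_l)\le C2^{ln}\lambda(K_0)$. This is clear if $K_0=P$. Otherwise all the $K_l$ have diameter at least $1$, so Lemma 3.10(a) gives $\lambda(K_l)\asymp|K_l|$. Convexity gives $|K_l|\le2^{ln}|K_0|$, and the claim follows. Since $p>n$, (3.6) now yields $\nu(K_0)\ge\delta\nu(P)$ with $\delta>0$ independent of $P$.

Suppose that $\nu(S(P,u,1))<\delta\nu(P)$. Then $|u|>1$ somewhere on $K_0$, so Lemma 3.10(b) applies to every $K_l$. Summing with the weights in (3.6) gives (2.6). Stability follows from Lemma 3.1.

**Verification of Definition 2.2.** Run the construction with an exponent $\gamma'\in(\gamma,1)$ that still satisfies $q-1+\gamma'<d$. This preserves the preceding conclusions. Let $C$ be the constant in (2.6) for $\gamma'$, and choose $\kappa>1$ with $\kappa^{\gamma'-\gamma}\ge C$.

Near a tuple as in Definition 2.2, all the polyhedra $P$ contain a fixed ball, so $\nu(P)\ge c$. Since hyperplanes are null, we have $\nu(S(P,u,\kappa\varepsilon))<\delta c$ on a small enough neighborhood for all small $\varepsilon$. Applying (2.6) to $u/(\kappa\varepsilon)$, with ratio $1/\kappa$, gives (2.5). ∎

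## 4. Appendix

### 4.1 Proof of Lemma 3.6

Fix $\beta$ with $\max\{n-d,\,m-1\}<\beta<m-\gamma$. Form $Z\subset\Gamma$ by including each element independently with probability $M^{-\beta}$. Since $\beta<n$, the size of $Z$ lies between $M^{n-\beta}/2$ and $2M^{n-\beta}$ with probability tending to $1$.

Discretizing base points and frames at spacing $c/M$ gives a family of $M^{O(1)}$ planes of dimension $m-1$ with the following property. Within the unit cube, the $1/M$-neighborhood of any $(m-1)$-plane lies in the $2/M$-neighborhood of a member of the family.

Each of these neighborhoods meets at most $CM^{m-1}$ children. The expected number of them in $Z$ is therefore at most $1$ for large $M$. The probability that more than $\log M$ of them lie in $Z$ is at most $1/\lfloor\log M\rfloor!$, which decays faster than any power of $M$. So we can fix $Z$, of the size above, such that the $1/M$-neighborhood of every $(m-1)$-plane meets at most $\log M$ of its cubes. A cyclic shift of $Z$ is covered by $2^n$ Euclidean translates of $Z$, so for every shift the corresponding number is at most $2^n\log M$.

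For $0\le\tau\le1-1/\log M$, put
$$g_\tau=1-\tau+\tau\,\frac{|\Gamma|}{|Z|}\,\mathbf 1_Z.$$
This function has mean $1$ and takes values in $[1/\log M,\,3M^\beta]$, which gives (a). The total weight in (b) is at most
$$CM^{m-1}+3\cdot2^nM^\beta\log M\le M^{m-\gamma}.$$
Finally, $M^{-n}\sum g_\tau\log g_\tau$ is continuous in $\tau$ and vanishes at $\tau=0$. At the largest $\tau$ it equals $(\beta+o(1))\log M$, which exceeds $(n-d)\log M$. An intermediate value of $\tau$ gives (c). ∎

### 4.2 Proof of Lemma 3.7

One representative serves for all discs that miss the unit cube. Write any other disc as $D=\{x+Tz:\ |z-z_0|\le r\}$, where $x$ lies in the cube and $T:\mathbb R^m\to\mathbb R^n$ is a linear isometry.

For each small cube $Q$, the set $\{z:\ x+Tz\in D\cap Q\}$ is a convex subset of $[-n,n]^m$. For an integer $N\ge1$, the $\sqrt m/N$-neighborhood of its boundary has volume $O(1/N)$. So its volume differs by $O(1/N)$ from $N^{-m}$ times the number of its points in $N^{-1}\mathbb Z^m$. Take $N=\lceil CJ^n/\varepsilon\rceil$. Two discs with the same lattice counts for every $Q$ then satisfy the required inequality.

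These counts are determined by the signs of
$$|z-z_0|^2-r^2\qquad\text{and}\qquad(x+Tz)_a-l/J,$$
where $z\in N^{-1}\mathbb Z^m\cap[-n,n]^m$, $1\le a\le n$ and $0\le l\le J$. These are $O(JN^m)$ affine functions of the parameters $(x,T,z_0,|z_0|^2-r^2)$, whose number is bounded in terms of $n$.

A family of $N'$ affine functions on $\mathbb R^s$ has at most $(2N'+1)^s$ sign patterns, counting zero as a sign. Choose one disc for each pattern that occurs. ∎
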